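\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Finite-State Dimension and a Davenport--Erd\H{o}s Theorem for Multinomial Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davenport and Erd\H{o}s proved that concatenating the values of a polynomial produces a normal number. For classical combinatorial families of exponential growth the published results are far weaker: they find roughly $\log n$ nonzero digits among roughly $n$. We prove that, for every base $b\geq 2$ and every $m\geq 4$, the concatenation of the multinomial coefficients $n!/(s_1!\cdots s_m!)$, listed in order of $n$, has positive finite-state dimension. Moreover, for every $\eta>0$ there is a $c>0$ such that, for large $n$, all but a proportion $\eta$ of these coefficients up to level $n$ have at least $cn$ nonzero digits. We also prove positive finite-state dimension for Pascal's triangle restricted to the entries $\binom nk$ with $k\leq\exp((\log n)^{1/3})$. These are polynomial values whose degree lies far outside the range of known Weyl sum estimates. We do not prove normality, and the unrestricted cases $m=2,3$ remain open.
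\end{abstract}

\section{Introduction}

A sequence of base $b$ digits is normal if each string of length $l$ occurs in it with limiting frequency $b^{-l}$. The most familiar examples are concatenations. Champernowne \cite{champ} concatenated the positive integers, Copeland and Erd\H{o}s \cite{ce} the primes, and Davenport and Erd\H{o}s \cite{de} the values of a nonconstant polynomial mapping positive integers to positive integers. Nakai and Shiokawa \cite{ns} allowed real coefficients and exponents. Madritsch, Thuswaldner and Tichy \cite{mtt} went beyond polynomial growth, to entire functions of logarithmic order less than $4/3$, whose $n$th values have at most about $(\log n)^{4/3}$ digits.

The last three results depend on exponential sums. For a polynomial of degree $k$ and a sum of length $N$, Vinogradov's method saves a factor of about $N^{c/k^2}$, and so gives nothing once $k$ is much larger than $\sqrt{\log N}$. For rapidly growing sequences it is difficult even to show that the digits are not almost all zero. Lower bounds on the number of nonzero digits have been given by Stewart \cite{stewart} for powers, by Luca and Shparlinski \cite{ls1,ls2} for almost all middle binomial coefficients and related sequences, by Knopfmacher and Luca \cite{kl} for almost all binomial sums, and by Sanna \cite{sanna} for factorials. The $n$th terms of these sequences have at least a constant times $n$ digits, and none of these bounds exceeds $(\log n)^{1+o(1)}$.

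Finite-state dimension, due to Dai, Lathrop, Lutz and Mayordomo \cite{dllm}, measures the ground between these extremes. It is the best compression ratio that lossless finite-state compressors achieve on a sequence. Normal sequences are exactly those of dimension $1$ \cite{bhv}, and a sequence whose digits are almost all zero has dimension $0$. Gu, Lutz and Moser \cite{glm} showed that the concatenation of a set of integers has finite-state dimension at least the lower zeta-dimension of the set. Clanin and Rayman \cite{cr} studied the Davenport--Erd\H{o}s theorem from this point of view and proposed extending the study to functions that are not polynomials.

We show that finite-state dimension can be bounded below at rates of growth where neither Weyl sums nor zeta-dimension give information. Our main result (Theorem~\ref{main}) is that for every $b\geq2$ and $m\geq4$ the concatenation of the coefficients of
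\[(X_1+\dots+X_m)^n,\qquad n=1,2,3,\dots\]
has positive finite-state dimension in base $b$. There are only $O(n^m)$ coefficients up to level $n$, and most are exponentially large. We also show that, apart from an arbitrarily small proportion $\eta$, they have at least $c(\eta,b,m)\,n$ nonzero digits (Corollary~\ref{digits}), which is the correct order of magnitude. We know of no published bound of this order for a classical combinatorial family of exponential growth. The same proof gives positive dimension for the polynomial values $\binom nk$ with $k\leq\exp((\log n)^{1/3})$.

The proof has two parts. Neighboring coefficients have a simple rational ratio, a feature also exploited in \cite{ls1,ls2}. Hence two aligned windows of $O(\log n)$ digits from neighboring coefficients reveal one of the indices, unless one window imitates a rational number of small denominator. This forces entropy, by a count in the manner of \cite{ce,glm}. The main work is to show that such imitations are rare among a fixed proportion of the low-order digits. We show that a given dense pattern of unrelated imitations can recur only a few times along a line segment, with a bound strong enough to be summed over all patterns and all scales. For this we construct polynomial identities by Siegel's lemma and specialize them, in the spirit of Thue's method as used by Amoroso, Masser and Zannier \cite{amz}. We use a shift where they use derivatives. The possible degenerations are controlled by a slope argument of the kind found in the work of Faltings and W\"ustholz \cite{fw} and of Evertse and Ferretti \cite{ef}.

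Section 2 fixes notation. Section 3 proves the bound on recurring patterns, Section 4 applies it to rational approximations, and Section 5 derives the results on dimension and digits. Two lemmas are proved in the appendix.

\section{Preliminaries}

Fix a base $b\geq2$, and let $\sigma_b(n)$ be the base $b$ expression of $n$. Logarithms are natural unless a base is shown, and distances between integer vectors are taken in the maximum norm. We use the sliding block characterization of finite-state dimension.

\begin{definition}[\cite{bhv,ks}]
For strings $w,x$ with $|w|=l\leq|x|$, let $P(w,x)$ be the proportion of the $|x|-l+1$ substrings of $x$ of length $l$ that equal $w$. Put
\[H_l(x)=\frac1l\sum_{|w|=l}P(w,x)\log_b\frac1{P(w,x)}.\]
The finite-state dimension of an infinite sequence $S$ is
\[\dim_{FS}(S)=\inf_l\liminf_{n\to\infty}H_l(S[0\dots n]).\]
\end{definition}

\begin{proposition}\label{entropy}
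\leavevmode
\begin{enumerate}
\item If $u_1,\dots,u_k$ are nonoverlapping substrings of $x$, each of length at least $l$, then $(|x|-l+1)H_l(x)\geq\sum_i(|u_i|-l+1)H_l(u_i)$.
\item For fixed $l$ and $c$, at most $b^{cw+o(w)}$ strings of length $w$ have $H_l<c$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first statement holds because entropy is concave and nonnegative. For the second, concavity shows that one of the $l$ ways of cutting the string into consecutive $l$-blocks, ignoring the two ends, has empirical entropy less than $cl$. Counting by the block frequencies gives at most $l\,b^{2l}(w+1)^{b^l}b^{cw}$ strings.
\end{proof}

For nonnegative integers $s_1,\dots,s_m$, put
\[s_0=s_1+\dots+s_m\qquad\text{and}\qquad f(s)=\frac{s_0!}{s_1!\cdots s_m!}.\]
We call $s=(s_0,\dots,s_m)$ a \emph{site} and $s_0$ its \emph{level}.

\begin{definition}
Let $\cP_m$ be the set of all sites of positive level with $m$ parts. A \emph{cutoff} is a nondecreasing unbounded function $\kappa$ from the positive integers to themselves such that
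\[\kappa(2n)=O(\kappa(n))\qquad\text{and}\qquad\kappa(n)\leq\min\{n,\exp((\log n)^{1/3})\}.\]
Let $\cP_{2,\kappa}=\{s\in\cP_2:s_2\leq\kappa(s_0)\}$. For either kind of set $\cP$, let $\CE_b(f(\cP))$ be the concatenation of the strings $\sigma_b(f(s))$, $s\in\cP$, in order of level. The order within each level is arbitrary, and repeated values are kept.
\end{definition}

Most of the proof takes place in a box of sites
\[\cB=\{s: N\leq s_1<MN,\ \ K\leq s_i<MK\text{ for }2\leq i\leq m\}.\]
Here $M,N,K$ are powers of two, $M\geq2$ is fixed, and $K$ is large. We treat two cases together, each with a direction $\omega\in\Z^{m+1}$.
\begin{itemize}
\item \emph{Case I:} $m\geq4$, $K=N$, and $\omega=(m,1,\dots,1)$.
\item \emph{Case II:} $m=2$, $\log K\leq2(\log N)^{1/3}$, and $\omega=(1,1,0)$.
\end{itemize}
An index $i\in\{0,\dots,m\}$ is \emph{moving} if $\omega_i\neq0$. The only index that is not moving is $i=2$ in Case II. In both cases
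\begin{equation}\label{length}
|\sigma_b(f(s))|\asymp K\log(2N/K)\qquad(s\in\cB).
\end{equation}

We will use the following form of Siegel's lemma, which is the theorem of Bombieri and Vaaler combined with Hadamard's inequality.

\begin{lemma}[\cite{bv}]\label{siegel}
Suppose an integer matrix has at most $\rho$ rows, each of Euclidean length at most $S$, where $S\geq1$. Then its kernel over $\Q$ has a basis of integer vectors whose maximum norms have product at most $S^\rho$.
\end{lemma}

We also use Chebyshev's bound $\log\operatorname{lcm}(1,\dots,y)\leq2y$, and the fact that
\begin{equation}\label{lcm}
\binom yr\ \text{ divides }\ \operatorname{lcm}(y-r+1,\dots,y)\qquad(1\leq r\leq y).
\end{equation}
The latter follows from the identity $\bigl(r\binom yr\bigr)^{-1}=\sum_{i<r}(-1)^i\binom{r-1}i/(y-r+1+i)$.

\begin{lemma}\label{interp}
Let $P$ be a nonzero integer-valued polynomial. All arguments of $P$ below are integers.
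\begin{enumerate}
\item If $\deg P<d\leq E$, then $\max_{0\leq t\leq E}|P(t)|\leq(2eE/d)^d\max_{0\leq t<d}|P(t)|$.
\item If $\deg P\leq D$ and $P$ has at least $\rho$ roots in $(-\infty,-N/2]$, counted with multiplicity, then $\max_{0\leq t\leq D}|P(t)|\geq2^{-D}(N/(2D))^\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $i$th forward difference of a function at $0$ is at most $2^i$ times its largest absolute value on $\{0,\dots,i\}$. The first statement follows from Newton's interpolation formula and $\sum_{i\leq d}\binom Ei\leq(eE/d)^d$.

For the second, let $k=\deg P$ and write $P=P_1P_2$, where $P_1$ is monic of degree $\rho$ and has all its roots in $(-\infty,-N/2]$. The leading coefficient of $P$ is at least $1/k!$ in absolute value. So the $(k-\rho)$th difference of $P_2$ is at least $(k-\rho)!/k!\geq D^{-\rho}$ in absolute value. Thus $|P_2(t)|\geq2^{-D}D^{-\rho}$ for some $0\leq t\leq D$, while $|P_1(t)|\geq(N/2)^\rho$.
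\end{proof}

\section{Relations Among Nearby Coefficients}

Fix $A\geq1$. Throughout Sections 3 and 4, $\delta$ is a sufficiently small power of $1/2$, and $K$ is sufficiently large in terms of $\delta$. A \emph{scale} is a power of two $G$ with $1/\delta\leq G\leq\delta K$. To it we attach
\[L=\log(N/G)\qquad\text{and}\qquad Q=N^{2A}\exp(GL^{5/8}).\]
Note that $L\geq\log(1/\delta)$, and that $\log K=O(L^{1/3})$ in Case II. Implied constants in these two sections depend only on $m,M,A$. We write $o(GL)$ for a quantity whose ratio to $GL$ tends to zero uniformly as $\delta\to0$.

We first extend $f$ to points that are not sites. For a vector $x=(x_0,\dots,x_m)$ of nonnegative integers let $g(x)=x_1+\dots+x_m-x_0+4mG$. When $g(x)\geq0$, put
\[F(x)=\frac{x_0!}{x_1!\cdots x_m!}\cdot\frac{g(x)!}{(4mG)!}.\]
Then $F=f$ on sites, and $g(x+t\omega)=g(x)$.

Write $x\preceq y$ if the numbers $r_0=y_0-x_0$ and $r_i=x_i-y_i$ $(1\leq i\leq m)$ are all nonnegative. In that case
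\begin{equation}\label{ratio}
\frac{F(y)}{F(x)}=\frac{\Pi(x,y)}{B(x,y)},
\end{equation}
where
\[\Pi(x,y)=\binom{y_0}{r_0}\prod_{i=1}^m\binom{x_i}{r_i},\qquad B(x,y)=\frac{g(x)!}{r_0!\cdots r_m!\,g(y)!}.\]
Since $g(x)=g(y)+\sum r_i$, the number $B(x,y)$ is a multinomial coefficient. By \eqref{lcm} it divides $\operatorname{lcm}(1,\dots,g(x))^{m+1}=e^{O(g(x))}$. For the factors of $\Pi$ we use the bound
\begin{equation}\label{binom}
\binom nr\leq e^{rL}\,\frac{(nG/N)^r}{r!}\leq e^{rL+O(G)}\qquad\text{when }n=O(N).
\end{equation}
The \emph{meet} of a finite set of points is its greatest lower bound for $\preceq$. It is formed by taking the minimum in coordinate $0$ and the maximum in the other coordinates.

\begin{definition}
Let $\theta\in\R$ and $\xi\in\Q$. A point $x$ \emph{carries} $(\theta,\xi)$ at scale $G$ if $\xi F(x)$ has denominator at most $Q$ and $|\theta-\xi|F(x)\leq e^{-4GL}$.
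\end{definition}

We will show that many nearby points can only rarely carry distinct approximations to the same $\theta$. This requires a lemma from linear algebra.

Let $Y$ be a finite set, equipped with finitely many \emph{weights} $w_i:Y\to\Z$ whose sum is identically zero. For nonempty $Y'\subseteq Y$, let $Z(Y')\subseteq\Q^Y$ be the space of vectors supported on $Y'$ with coordinate sum zero, and let
\[R(Y')=-\sum_i\min_{Y'}w_i.\]
Call $I\subseteq Y$ a \emph{base} of a subspace $U\subseteq\Q^Y$ if the projection $U\to\Q^I$ is bijective. With $w_i(I)=\sum_{x\in I}w_i(x)$, define
\[\deg U=\sum_i\max\{w_i(I):I\text{ is a base of }U\}.\]

\begin{lemma}\label{slope}\footnote{See Appendix A for the proof.}
Let $k=|Y|\geq2$ and $\mu=R(Y)/(k-1)$. Suppose that $\mu\leq G$, that $R(Y')\geq\mu(|Y'|-1)$ for all nonempty $Y'\subseteq Y$, and that some $m$ of the weights together define an injection $Y\to(G\Z)^m$. If a subspace $U\subseteq Z(Y)$ is orthogonal to a rational vector with pairwise distinct coordinates, then
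\[\deg U+2G(k-1-\dim U)\geq R(Y)+\tfrac12Gk^{1/(2m)}.\]
\end{lemma}

Put $\gamma=\frac13+\frac1{20m}$. For a scale $G\leq\delta^2K$, let $\Lambda$ be the largest power of two not exceeding
\[\min\{L^\gamma,\ G^{1/3},\ \delta K/G\}.\]
Thus $\Lambda\to\infty$ as $\delta\to0$. Set
\[T=1000m^2\Lambda,\quad d_0=\lceil12GT^{2-1/(2m)}\rceil,\quad D=2Td_0,\quad V=\lceil\exp(\Lambda\log^2\Lambda)\rceil.\]
We have $(3-\frac1{2m})\gamma<1$, $\gamma<\frac38$, and $\log N=L+\log G$. It follows that $D\leq V\Lambda G\leq N$ and
\begin{equation}\label{errors}
D\log^2\Lambda+T^2\log N+T\log Q+\Lambda GL^{1/3}=o(GL).
\end{equation}
Call a site $z\in\cB$ \emph{separated} if the numbers $z_i/\omega_i$, for moving $i$, differ pairwise by at least $\Lambda G/\delta$. A \emph{pattern at $z$} is a set $X$ of $T$ points of $(G\Z)^{m+1}$, each within distance $100m\Lambda G$ of $z$ and satisfying $g(x)\geq0$, on which the projection $x\mapsto(x_0,\dots,x_{m-1})$ is injective.

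\begin{proposition}\label{key}
Let $G\leq\delta^2K$ be a scale, and let $X$ be a pattern at a separated site $z$. There are at most $D$ integers $t\in[0,V\Lambda G]$ for which one can find a real $\theta$ and pairwise distinct rationals $\xi_x$ such that $x+t\omega$ carries $(\theta,\xi_x)$ for every $x\in X$.
\end{proposition}
\begin{proof}
\textbf{Step 1: Polynomials.}
Use the weights $w_0(x)=x_0$ and $w_i(x)=-x_i$ for moving $i\geq1$, together with a weight $w_\infty$ equal to minus their sum. Adding the ranges of these weights gives $R(X)\leq600m^2\Lambda G\leq(T-1)G$. Choose $Y\subseteq X$ with $k=|Y|\geq2$ so as to minimize $R(Y)/(k-1)$, and put $R=R(Y)$. Then $0\leq R\leq Gk$, and $Y$ satisfies the hypotheses of Lemma~\ref{slope}.

Let $a$ be the meet of $Y$. For $x\in Y$ define
\[f_x(t)=\operatorname{lcm}(1,\dots,g(a))^{m+1}\,\frac{F(x+t\omega)}{F(a+t\omega)}.\]
By \eqref{ratio}, this is an integer-valued polynomial, positive for $t\geq0$. For each moving $i$ it has exactly $w_i(x)-\min_Yw_i$ roots in an interval $J_i$ of radius $O(\Lambda G)$ about $-z_i/\omega_i$, and it has no other roots. In particular $\deg f_x\leq R$. The intervals $J_i$ are disjoint because $z$ is separated. They lie in $(-\infty,-N/2]$ because $z_i/\omega_i\geq N$ and $\Lambda G\leq\delta N$.

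In Case II, the binomial coefficient belonging to the index $2$ is at most $\exp(O(\Lambda G\log K))$. In both cases, \eqref{binom} and \eqref{errors} therefore give
\begin{equation}\label{size}
f_x(t)\leq\exp(RL+o(GL))\qquad(0\leq t\leq D).
\end{equation}
A \emph{relation} is a nonzero vector $v=(v_x)_{x\in Y}$ of integer-valued polynomials with $\sum_xv_xf_x=0$. Its degree is $\max_x\deg v_x$. Its \emph{height} is the logarithm of the largest $|v_x(t)|$ with $x\in Y$ and $t\in\{0,\dots,D\}$. Relations of degree at most $D$ have nonnegative height.

\medskip\noindent\textbf{Step 2: A space invariant under the shift.}
Each quotient $f_x(t+1)/f_x(t)$ is a ratio of integer polynomials of degree at most $2m$ whose values on $[0,D]$ are $N^{O(1)}$. Let $\pi$ be the product of the denominators over $x\in Y$. If $v$ is a relation, then so is
\[v^*_x(t)=\pi(t)\,v_x(t+1)\,\frac{f_x(t+1)}{f_x(t)}.\]
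Suppose $\deg v<2d_0$. Passing to $v^*$ raises the degree by at most $2mT$. By Lemma~\ref{interp}, it raises the height by at most some $\beta=O(T\log N+d_0\log\Lambda)$. Note that $2mT^2\leq d_0$ and $T\beta=o(GL)$.

For $0\leq j\leq T$, let $W_j$ be the $\Q(t)$-span of the relations of degree less than $d_0+2mTj$ and height at most $2GL+j\beta$. These spaces increase with $j$ and have dimension less than $T$, so $W_j=W_{j+1}$ for some $j$. Fix such a $j$ and put
\[W=W_j,\qquad d=d_0+2mTj\in[d_0,2d_0],\qquad h=2GL+j\beta\in[2GL,3GL].\]
The space $W'=\{(v_xf_x)_x:v\in W\}$ is then invariant under $t\mapsto t+1$. Its basis in reduced row echelon form is unique, so the entries of that basis are periodic rational functions, and hence constants. Thus $W'$ is the $\Q(t)$-span of a subspace $U\subseteq Z(Y)$. Let $q=\dim U$.

\medskip\noindent\textbf{Step 3: An upper bound for heights.}
Identify integer-valued polynomials of degree less than $d$ with $\Z^d$ by their values at $0,\dots,d-1$. The identity $\sum v_xf_x=0$ is equivalent to its instances at $t=0,\dots,d+R-1$. These are $d+R$ integer linear equations in $kd$ unknowns. By \eqref{size} and Lemma~\ref{interp}, the rows have length at most $\exp(RL+o(GL))$.

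The height of a solution exceeds the logarithm of its maximum norm by $O(d\log\Lambda)$, and $kd\log\Lambda=o(GL)$. So Lemma~\ref{siegel} provides $\nu\geq(k-1)d-R$ relations, independent over $\Q$, whose heights $0\leq\lambda_1\leq\dots\leq\lambda_\nu$ satisfy
\[\lambda_1+\dots+\lambda_\nu\leq(d+R)(RL+o(GL)).\]

Choose relations $v^1,\dots,v^{k-1}$ of degree less than $d$ in succession, each of least possible height outside the $\Q(t)$-span of its predecessors. Call their heights $h_1\leq\dots\leq h_{k-1}$. A $\Q(t)$-space of dimension $j-1$ projects injectively to some $j-1$ coordinates, so it contains at most $(j-1)d$ polynomial vectors of degree less than $d$ that are independent over $\Q$. Hence $v^j$ exists and $h_j\leq\lambda_{(j-1)d+1}$. It follows that $(d-R)\sum_jh_j\leq\lambda_1+\dots+\lambda_\nu$. Since $d\geq3R$, the choice of $d_0$ gives
\begin{equation}\label{upper}
\sum_{j=1}^{k-1}h_j\leq RL+\frac{3R^2L}d+o(GL)\leq RL+\tfrac14GLk^{1/(2m)}+o(GL).
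\end{equation}
By the definition of $W$, the relations $v^1,\dots,v^q$ form a basis of $W$ and have height at most $h$, while $h_j>h\geq2GL$ for $j>q$.

\medskip\noindent\textbf{Step 4: A lower bound for heights.}
For $I\subseteq Y$ with $|I|=q$, let $\Delta_I=\det(v^j_x)_{j\leq q,\,x\in I}$, the empty determinant being $1$. This is an integer-valued polynomial of degree at most $D$. The products $\Delta_I\prod_{x\in I}f_x$ are the maximal minors of a basis of $W'$. By Step 2 they are nonzero exactly when $I$ is a base of $U$, and the nonzero ones are constant multiples of one another.

Fix a base $I$ that maximizes $w_\infty$. For moving $i$, let $I_i$ be a base that maximizes $w_i$. Comparing the products for $I$ and $I_i$, we see that $\Delta_I$ has at least $w_i(I_i)-w_i(I)$ roots in $J_i$, counted with multiplicity. The sum of these numbers is
\[\sum_{i\text{ moving}}w_i(I_i)+w_\infty(I)=\deg U.\]
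In particular $0\leq\deg U\leq D$. On $\{0,\dots,D\}$ we have $|\Delta_I|\leq q!\exp(h_1+\dots+h_q)$. The second part of Lemma~\ref{interp} now gives
\[h_1+\dots+h_q\geq L\deg U-O(D\log\Lambda).\]
Together with \eqref{upper}, this yields, for small $\delta$,
\[\deg U+2G(k-1-q)<R+\tfrac12Gk^{1/(2m)}.\]
By Lemma~\ref{slope}, no rational vector with pairwise distinct coordinates is orthogonal to $U$.

\medskip\noindent\textbf{Step 5: Specialization.}
Let $t$, $\theta$ and $(\xi_x)$ be as in the statement. For $j\leq q$, put $c_x=v^j_x(t)\in\Z$. By Lemma~\ref{interp} and \eqref{errors},
\[|c_x|\leq\exp\bigl(3GL+O(d\Lambda\log^2\Lambda)\bigr)=\exp(3GL+o(GL)).\]
Since $\sum_{x\in Y}c_xF(x+t\omega)=0$, we have
\[\sum_{x\in Y}c_x\xi_xF(x+t\omega)=\sum_{x\in Y}c_x(\xi_x-\theta)F(x+t\omega).\]
The left side has denominator at most $Q^T$. The right side has absolute value at most $\exp(-GL+o(GL))<Q^{-T}$. So both sides vanish.

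Thus $(\xi_x)_{x\in Y}$ is orthogonal to the $q$ vectors $(v^j_x(t)f_x(t))_x$, all of which lie in $U$. If $\Delta_I(t)\neq0$, these vectors span $U$, contradicting Step 4. Hence $t$ is one of the at most $D$ roots of $\Delta_I$.
\end{proof}

\section{Approximation by Rationals of Small Denominator}

The digits of $f(s)$ below position $j$ are the digits of the fractional part of $f(s)/b^j$. In this section we show that, for $j$ in a suitable range, this number is seldom very close to a rational of small denominator. We need to know that the value of $F$ at the meet of two nearby sites usually approximates the greatest common divisor of their coefficients.

\begin{lemma}\label{gcd}\footnote{See Appendix B for the proof.}
For each scale $G$ there is a set $\cE_G\subseteq\cB$ of size $O(L^{-6/5}|\cB|)$ with the following property. If $s',s''\in\cB$ are within distance $32mG$ of one site of $\cB\setminus\cE_G$, and $x$ is the meet of $s'$ and $s''$, then
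\[\gcd\bigl(\Pi(x,s'),\Pi(x,s'')\bigr)\leq\exp(O(GL^{3/5})).\]
\end{lemma}

\begin{proposition}\label{rare}
For every $A\geq1$ and $\eta>0$ there are $C,\epsilon>0$ such that the following holds in Cases I and II for all sufficiently large $K$. If $j$ is an integer with
\[C\log N\leq j\leq\epsilon K\log(2N/K),\]
then there are at most $\eta|\cB|$ sites $s\in\cB$ for which $f(s)/b^j$ is within $N^{-C}$ of a rational with denominator at most $N^A$.
\end{proposition}
\begin{proof}
We take $C=8m/\delta$ and $\epsilon=\delta^2/\log b$, with $\delta$ to be chosen. Put $\theta=b^{-j}$, and call the sites in question \emph{degenerate}. For each of them choose $\xi(s)\in\Q$ such that $\xi(s)f(s)$ has denominator at most $N^A$ and $|\theta-\xi(s)|f(s)\leq N^{-C}$.

Partition $\cB$, in the coordinates $s_1,\dots,s_m$, into cubes of side $\delta K$. A \emph{cluster} is the set of all degenerate sites in one cube that have a given value of $\xi$. Its scale is the least power of two $G\geq1/\delta$ for which its diameter is less than $32mG$. Then $G\leq\delta K$. Call a cluster of scale $G$ \emph{regular} if it is not contained in $\cE_G$. The other clusters of scale $G$ contain $O(L^{-6/5}|\cB|)$ sites in total.

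\medskip\noindent\textbf{Step 1: A wide cluster gives a close approximation.}
Consider a regular cluster of scale $G$ and value $\xi$. We claim that it has two sites $s',s''$, possibly equal, whose meet $x$ satisfies
\begin{equation}\label{close}
|\theta-\xi|F(x)\leq\exp(-8mGL+O(G)).
\end{equation}
If $G=1/\delta$, take $s'=s''$ and use the choice of $C$. Otherwise take $s',s''$ at distance at least $16mG$. In both Cases I and II, the sum of $|s'_i-s''_i|$ over the moving indices is at least this distance. So for one of the two sites, say $s'$, the numbers $r_i$ attached to $x\preceq s'$ have sum at least $8mG$ over the moving indices. Each $r_i$ is at most $32mG$, so each moving binomial coefficient in $\Pi(x,s')$ is at least $(N/(32mG))^{r_i}$. As $B(x,s')=e^{O(G)}$, we obtain \eqref{close} from \eqref{ratio}.

Again by \eqref{ratio}, $\Pi(x,s')F(x)$ is an integer multiple of $f(s')$, and likewise for $s''$. Lemma~\ref{gcd} therefore shows that
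\begin{equation}\label{den}
F(x)\text{ and }\xi F(x)\text{ have denominators at most }N^{2A}\exp(O(GL^{3/5})).
\end{equation}

\medskip\noindent\textbf{Step 2: The largest scales.}
Suppose $G>\delta^2K$. Then $b^j\leq e^{GL}$ by the choice of $\epsilon$. By \eqref{den}, the number $(\theta-\xi)F(x)$ has denominator at most $\exp(GL+o(GL))$, so \eqref{close} forces $\theta=\xi$. Hence $f(s')/b^j$ has denominator at most $N^A$. By \eqref{lcm}, every prime power dividing $f(s')$ is at most $(mMN)^m$. Considering a prime factor of $b$, we get $2^j\leq N^A(mMN)^m$. For small $\delta$ this contradicts $j\geq C\log N$. So every regular cluster has scale at most $\delta^2K$.

\medskip\noindent\textbf{Step 3: Representatives.}
Fix a scale $G\leq\delta^2K$. For each regular cluster of this scale, take $x$ as in Step 1 and define its \emph{representative} $y\in(G\Z)^{m+1}$ by
\[y_0=G\lceil x_0/G\rceil,\qquad y_i=G\lfloor x_i/G\rfloor-G\quad(1\leq i\leq m).\]
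It lies within distance $34mG$ of every site of the cluster. For integers $0\leq t<G$ we have $x\preceq y+t\omega$, and the corresponding $r_i$ have sum at most $4mG$. In particular $g(y)\geq g(x)-4mG\geq0$. By \eqref{ratio} and \eqref{binom}, the ratio $F(y+t\omega)/F(x)$ is at most $\exp(4mGL+O(G))$ and has denominator $e^{O(G)}$. It now follows from \eqref{close} and \eqref{den} that
\begin{equation}\label{persist}
y+t\omega\text{ carries }(\theta,\xi)\text{ for every integer }0\leq t<G.
\end{equation}

\medskip\noindent\textbf{Step 4: Counting at one scale.}
Subdivide the cubes into \emph{tiles} of side $\Lambda G$, and label each tile by its least corner. Call a tile \emph{crowded} if it meets $T$ regular clusters of scale $G$ whose representatives have distinct projections $(y_0,\dots,y_{m-1})$. Such a projection locates the sites of a cluster to within $O(G)$. So in a tile that is not crowded, the regular clusters of scale $G$ occupy a proportion $O(T/\Lambda^m)=O(\Lambda^{1-m})$ of the sites.

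We next bound the proportion of crowded tiles. In Case II every corner $z$ is separated, since $z_0-z_1\geq K\geq\Lambda G/\delta$. In Case I the proportion of corners that are not separated is $O(\Lambda G/(\delta N))$. Since $e^{-L}\leq\delta^2$, this is $O(\Lambda e^{-L/2})=O(\Lambda^{1-m})$.

Split the tiles into chains with corners $z,\ z+\Lambda G\omega,\ z+2\Lambda G\omega,\dots$, each having at most $V$ members. As $V\Lambda G\leq N$, this can be done so that the number of chains is $O(1/V)$ times the number of tiles. Either all corners of a chain are separated or none is.

Take a chain with separated first corner $z$, and suppose that its tile with corner $z+u\Lambda G\omega$ is crowded. The $T$ representatives have the form $X+u\Lambda G\omega$ for a pattern $X$ at $z$. Their clusters lie in one cube and so have distinct values $\xi$. By \eqref{persist}, all $G$ integers in $[u\Lambda G,u\Lambda G+G)$ are among those counted by Proposition~\ref{key}. Each pattern thus accounts for at most $D/G=O(\Lambda^3)$ crowded tiles of the chain.

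There are $\exp(O(\Lambda\log\Lambda))$ patterns at $z$. The proportion of tiles that are crowded and have separated corner is therefore at most $\exp(O(\Lambda\log\Lambda))/V=O(\Lambda^{1-m})$. In all, the regular clusters of scale $G$ contain $O(\Lambda^{1-m}|\cB|)$ sites.

\medskip\noindent\textbf{Step 5: Summing over the scales.}
By the definition of $\Lambda$, the proportion of degenerate sites is at most a constant times
\[\sum_G\bigl(L^{-6/5}+L^{-\gamma(m-1)}\bigr)+\sum_{G\leq\delta^2K}\Bigl(G^{-1/3}+\frac G{\delta K}\Bigr),\]
where $G$ runs over scales. The second sum is $O(\delta^{1/3})$. In Case I we have $\gamma(m-1)>1$, and the values of $L$ are spaced $\log2$ apart and are at least $\log(1/\delta)$. So the first sum tends to zero with $\delta$, uniformly in $N$. In Case II there are $O((\log N)^{1/3})$ scales, each contributing $O((\log N)^{-\gamma})$, so the first sum tends to zero as $K\to\infty$. Choosing $\delta$ small and then $K$ large completes the proof.
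\end{proof}

\section{Finite-State Dimension}

We now turn Proposition~\ref{rare} into a lower bound for entropy. It is important that the bound does not depend on the block length $l$.

\begin{proposition}\label{box}
For every $\eta>0$ there is $c=c(b,m,M,\eta)>0$ such that the following holds in Cases I and II. For each $l$ and all sufficiently large $K$, all but at most $6\eta|\cB|$ sites $s\in\cB$ satisfy $H_l(\sigma_b(f(s)))\geq c$.
\end{proposition}
\begin{proof}
Let $I=\lceil1/\eta\rceil$ and $A=2I+1$, and take $C,\epsilon$ from Proposition~\ref{rare}. By \eqref{length}, we may decrease $\epsilon$ so that every $f(s)$ with $s\in\cB$ has at least $J=\epsilon K\log(2N/K)$ digits. Put
\[w=\lceil\log_b(2N^{C+A})\rceil,\qquad c_1=\frac1{4(C+A)}.\]
Call a string of length $w$ \emph{simple} if it has $H_l<c_1$. By Proposition~\ref{entropy}, there are at most $N^{1/3}$ simple strings when $K$ is large.

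Fix an integer $j\in[C\log N,J]$. The \emph{window} of $s$ is the string of the first $w$ digits of the fractional part of $f(s)/b^j$. Let $s^{(i)}$ be the site obtained from $s$ by adding $i$ to $s_1$ and to $s_0$. Fix $s_2,\dots,s_m$ and $1\leq i\leq I$. We claim that a nondegenerate $s\in\cB$ is determined by the windows of $s$ and $s^{(i)}$.

Suppose that $\tilde s\neq s$ in $\cB$ has the same $s_2,\dots,s_m$ and the same two windows. Put
\[\alpha=\frac{f(s)}{b^j},\quad\alpha'=\frac{f(s^{(i)})}{b^j},\quad u=\prod_{r=1}^i(s_1+r),\quad v=\prod_{r=1}^i(s_0+r),\]
and use tildes for the same quantities at $\tilde s$. Then $u\alpha'=v\alpha$ and $\tilde u\tilde\alpha'=\tilde v\tilde\alpha$. Both $\alpha-\tilde\alpha$ and $\alpha'-\tilde\alpha'$ are within $b^{-w}$ of integers. Also $u\tilde u$, $u\tilde v$ and $\tilde uv$ are at most $N^A$. It follows that
\[(\tilde uv-u\tilde v)\alpha=u\tilde u(\alpha'-\tilde\alpha')-u\tilde v(\alpha-\tilde\alpha)\]
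is within $2N^Ab^{-w}\leq N^{-C}$ of an integer. The ratio $v/u$ is strictly decreasing in $s_1$, so $0<|\tilde uv-u\tilde v|\leq N^A$. Thus $s$ is degenerate, which proves the claim.

Keeping $s_2,\dots,s_m$ fixed, consider the nondegenerate sites that have a simple window. By the claim, at most $IN^{2/3}$ of them are followed by another within $I$ steps. The rest are more than $I$ apart, so there are at most $(M-1)N/I+1$ of them. Adding the degenerate sites, we find that at most $3\eta|\cB|$ sites of $\cB$ have a simple window at position $j$.

Now let $j$ run over the multiples of $w$ in $[C\log N,J]$. The resulting windows are nonoverlapping substrings of $\sigma_b(f(s))$. Their number is asymptotic to $J/w$, because $J/\log N\to\infty$. By Markov's inequality, for all but $6\eta|\cB|$ sites at least half of these windows are not simple. For such a site and large $K$, Proposition~\ref{entropy} gives
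\[H_l(\sigma_b(f(s)))\geq\frac{c_1J}{3|\sigma_b(f(s))|}.\]
By \eqref{length}, this is bounded below by a positive constant independent of $l$.
\end{proof}

\begin{theorem}\label{main}
Let $b\geq2$, and let $\cP$ be either $\cP_m$ with $m\geq4$ or $\cP_{2,\kappa}$ for a cutoff $\kappa$. Then
\[\dim_{FS}(\CE_b(f(\cP)))>0.\]
Moreover, for every $\eta>0$ there is a $c>0$ such that, for each $l$ and all sufficiently large $n$, all but a proportion $\eta$ of the sites $s\in\cP$ of level at most $n$ satisfy $H_l(\sigma_b(f(s)))\geq c$.
\end{theorem}
\begin{proof}
Let $\cP(n)$ be the set of sites of $\cP$ of level at most $n$. Its size has order $n^m$ for $\cP_m$ and order $n\kappa(n)$ for $\cP_{2,\kappa}$. Given $M$, choose the power of two $N$ with $n<MN\leq2n$. For $\cP_m$ take $K=N$. For $\cP_{2,\kappa}$ choose the power of two $K$ with $\kappa(n)<MK\leq2\kappa(n)$. For large $n$ we are then in Case I or Case II respectively.

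A site of $\cP(n)$ outside $\cB$ has $s_1<N$, or $s_i<K$ for some $i\geq2$. Hence
\[|\cP(n)\setminus\cB|=O(|\cP(n)|/M)\qquad\text{and}\qquad|\cB|=O(|\cP(n)|),\]
with constants independent of $M$. Choose $M$ large in terms of $\eta$, and apply Proposition~\ref{box} with a small multiple of $\eta$. We find that all but a proportion $\eta$ of the sites of $\cP(n)$ lie in $\cB$ and satisfy $H_l(\sigma_b(f(s)))\geq c$. This proves the second statement.

For the first, take $\eta=1/2$. Consider a prefix of $\CE_b(f(\cP))$ that ends in level $n+1$. Its length is $O(|\cP(n)|\,K\log(2N/K))$. It contains at least $|\cP(n)|/2$ nonoverlapping strings $\sigma_b(f(s))$ with $s\in\cB$ and $H_l\geq c$. By \eqref{length}, these fill at least a fixed proportion $c'>0$ of the prefix. For large $n$, Proposition~\ref{entropy} shows that the prefix has $H_l\geq cc'/2$. Neither $c$ nor $c'$ depends on $l$, so the dimension is at least $cc'/2$.
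\end{proof}

\begin{corollary}\label{digits}
For all $b\geq2$, $m\geq4$ and $\eta>0$ there is a $c>0$ such that, for all sufficiently large $n$, the multinomial coefficient $f(s)$ has at least $cn$ nonzero base $b$ digits for all but a proportion $\eta$ of the sites $s\in\cP_m$ of level at most $n$.
\end{corollary}
\begin{proof}
Take $l=1$ in the preceding proof. The sites found there lie in $\cB$, so by \eqref{length} their coefficients have at least a constant times $n$ digits. A positive lower bound for $H_1$ bounds the frequency of the digit $0$ away from $1$.
\end{proof}

\section{Future Work}

We expect $\CE_b(f(\cP_m))$ to be normal for every $m\geq2$, and our results fall short of this in two ways. First, we obtain a positive lower bound for the dimension and not the value $1$. Second, the hypothesis $m\geq4$ is needed for the convergence of $\sum L^{-\gamma(m-1)}$ in the proof of Proposition~\ref{rare}. A summable bound for the density of clusters at each scale would give positive dimension for trinomial coefficients and for the whole of Pascal's triangle. It would also be interesting to treat one-parameter sequences such as $n!$ and the Catalan numbers. This seems to require a version of Proposition~\ref{key} that compares different digit positions.

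\appendix

\section{Proof of Lemma \ref{slope}}

\begin{proof}
We first show that
\begin{equation}\label{semistable}
\deg U'\geq\mu\dim U'\qquad\text{for every subspace }U'\subseteq Z(Y).
\end{equation}
This step follows the Harder--Narasimhan argument of \cite{fw,ef}.

The bases of $U'$ are the bases of a matroid. For a weight $w$ with minimum $y_0$, the greedy algorithm gives
\[\max_Iw(I)=y_0\dim U'+\sum_{y\geq y_0}\dim\operatorname{pr}_{\{w>y\}}(U'),\]
where $\operatorname{pr}$ denotes coordinate projection and $y$ runs over integers. Each term is submodular in $U'$, so
\[\deg(U_1+U_2)+\deg(U_1\cap U_2)\leq\deg U_1+\deg U_2.\]
Let $\mu'$ be the least value of $\deg U'/\dim U'$ over nonzero $U'\subseteq Z(Y)$; only finitely many values occur. By submodularity, the subspaces attaining $\mu'$ are closed under sums. So one of them, $U_*$, contains all the others.

Let $\zeta\in U_*^\perp$ have no zero coordinate. The coordinatewise product $\zeta U_*$ lies in $Z(Y)$ and has the same bases as $U_*$, so $\zeta U_*\subseteq U_*$. Since $U_*^\perp$ contains the constant vectors, the same inclusion follows for every $\zeta\in U_*^\perp$. Hence $U_*^\perp$ is a unital subalgebra of $\Q^Y$. It therefore consists of the vectors that are constant on the parts of some partition $Y_1,\dots,Y_p$ of $Y$. Thus $U_*=\bigoplus_jZ(Y_j)$. A base of this space omits exactly one element of each part, so
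\[\deg U_*=\sum_jR(Y_j)\geq\mu\sum_j(|Y_j|-1)=\mu\dim U_*.\]
This proves \eqref{semistable}.

Now let $U\subseteq Z(Y)$ be orthogonal to a vector $\xi$ with pairwise distinct coordinates. Put
\[r=k-\dim U\geq2,\qquad\tau=\deg U-\mu\dim U\geq0.\]
For $x\in Y$, let $U_x$ be obtained from $U$ by setting coordinate $x$ to zero. This map is injective on $Z(Y)$, and the bases of $U_x$ are the bases of $U$ that avoid $x$. Multiplying each coordinate $y\neq x$ by the nonzero number $\xi_y-\xi_x$ sends $U_x$ into $Z(Y)$ without changing its bases. By \eqref{semistable}, $\deg U_x\geq\deg U-\tau$. Consequently, for each $i$, some base of $U$ avoiding $x$ has $w_i$-weight within $\tau$ of the maximum.

Fix $i$ and a base $I$ of $U$ of maximal $w_i$-weight. For $x\in I$, take a base $I'$ avoiding $x$ with $w_i(I')\geq w_i(I)-\tau$. By the symmetric exchange property of matroids \cite{brualdi}, there is a $y\in I'\setminus I$ such that both $(I\setminus\{x\})\cup\{y\}$ and $(I'\setminus\{y\})\cup\{x\}$ are bases. The maximality of $I$ then gives
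\[w_i(y)\leq w_i(x)\leq w_i(y)+\tau.\]
Thus $w_i(Y)$ is covered by the $r$ intervals $[w_i(y),w_i(y)+\tau]$ with $y\notin I$.

Apply this to the $m$ weights that embed $Y$ in $(G\Z)^m$. With $\rho=r-1+\tau/G\geq1$, we obtain
\[k\leq\bigl(r(1+\tau/G)\bigr)^m\leq(2\rho)^{2m}.\]
Finally, since $\mu\leq G$,
\[\deg U+2G(r-1)=R(Y)+\tau+(2G-\mu)(r-1)\geq R(Y)+G\rho,\]
and $\rho\geq\frac12k^{1/(2m)}$.
\end{proof}

\section{Proof of Lemma \ref{gcd}}

\begin{proof}
Say that a prime power $u$ is \emph{shared} at $s\in\cB$ if, for two distinct indices $i,i'\in\{0,\dots,m\}$, each of $s_i$ and $s_{i'}$ is within $32mG$ of a positive multiple of $u$. Let $\Gamma(s)$ be the sum of $\log p$ over the prime powers $u=p^k$ shared at $s$, and put
\[\cE_G=\{s\in\cB:\Gamma(s)>3GL^{3/5}\}.\]

Every shared $u$ is $O(K)$. This is immediate except in Case II with $\{i,i'\}=\{0,1\}$. There $s_2=s_0-s_1$ is within $64mG$ of a multiple of $u$, and that multiple is positive because $s_2\geq K\geq G/\delta$.

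Choose $s$ uniformly in $\cB$. The coordinates $s_1,\dots,s_m$ are independent and uniform on intervals of length at least $K$. So each lies in a prescribed set of $O(G)$ residue classes modulo $u=O(K)$ with probability $O(G/u)$. It follows that $u$ is shared with probability $O(G^2/u^2)$. For the pair of indices $\{0,i\}$, this is seen by revealing last one of $s_1,\dots,s_m$ other than $s_i$.

By Chebyshev's bound, the prime powers $u\leq GL^{3/5}$ contribute at most $2GL^{3/5}$ to $\Gamma(s)$. The expected contribution of the others is
\[O\Bigl(G^2\sum_{p^k>GL^{3/5}}\frac{\log p}{p^{2k}}\Bigr)=O(GL^{-3/5}).\]
Markov's inequality gives $|\cE_G|=O(L^{-6/5}|\cB|)$.

Now let $s',s''$ be within distance $32mG$ of $s\in\cB\setminus\cE_G$, and let $x$ be their meet. For each index $i$, at least one of $\Pi(x,s')$ and $\Pi(x,s'')$ has $i$th factor equal to $1$. By \eqref{lcm}, the other $i$th factor divides the least common multiple of the integers between $s'_i$ and $s''_i$, and all of these integers are within $32mG$ of $s_i$.

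For a prime $p$, let $k$ be the largest integer such that $p^k$ divides some factor of $\Pi(x,s')$ and some factor of $\Pi(x,s'')$. The exponent of $p$ in the greatest common divisor is at most $(m+1)k$. If $k\geq1$, the two factors have distinct indices, so $p,p^2,\dots,p^k$ are all shared at $s$. The greatest common divisor is therefore at most $\exp((m+1)\Gamma(s))=\exp(O(GL^{3/5}))$.
\end{proof}

\end{document}
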